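\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\paragraph{\bf Proof:}}{\hspace*{\fill}\(\Box\)\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\bfM}{{\bf M}}
\newcommand{\bfv}{{\bf v}}

\title{Trimming One's Own State Can Make Iterative Approximate Byzantine
Consensus Doubly Exponentially Slow in Directed Graphs When $f\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaidya represented a trimmed-mean algorithm for approximate consensus with up
to $f$ Byzantine faults by transition matrices with two properties: each row
has many elements of size at least $\beta>0$, and the diagonal is bounded away
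from 0. We show how much depends on the second property. Call an iterative
algorithm {\em symmetric} if each node treats its own state exactly like a
received value, as in the classical algorithm of Dolev et al. The symmetric
trimmed mean still has the first property.

For every fixed $f\geq2$, the worst-case number of iterations that the
symmetric trimmed mean needs to halve the range of the states, over the
$n$-node directed graphs on which it is correct, is $2^{2^{\Theta(n)}}$. The
lower bound holds for every symmetric algorithm that has the first property
with $\beta\geq n^{-O(1)}$, and it holds on graphs where Vaidya's algorithm
needs only polynomially many iterations. We also give a tight graph condition
for the existence of a correct symmetric algorithm, and show that testing it
is PSPACE-complete for every fixed $f\geq2$. For $f=1$, in contrast, the test
is in coNP, and the symmetric trimmed mean halves the range within
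$2^{n^{O(1)}}$ iterations whenever it is correct.
\end{abstract}

\section{Introduction}

In the approximate Byzantine consensus algorithm of Dolev et al.\ \cite{Dolev},
a node sorts all the values it knows, including its own, and discards the $f$
smallest and the $f$ largest before it averages. The fault-tolerant midpoint
rule \cite{WelchLynch} begins in the same way. These algorithms were designed
for complete graphs. For partially connected graphs, Kieckhafer and Azadmanesh
\cite{KA} studied local convergence, and global convergence in special cases.

For arbitrary directed graphs, Vaidya, Tseng and Liang \cite{VTL} found the
tight condition for {\em iterative approximate Byzantine consensus} (IABC).
Their algorithm, called Algorithm 1 here, departs from the classical ones in
a small way: a node never discards its own state. Vaidya \cite{Vaidya} then
showed that every execution of Algorithm 1 can be described by row stochastic
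matrices in which each row has many elements bounded away from 0. That
property is the main contribution of \cite{Vaidya}. The convergence proof also
uses the non-zero diagonal of the matrices.

This paper asks how far the result of \cite{Vaidya} extends when the row
property is kept and the diagonal is given up. We study {\em symmetric}
algorithms, in which the new state of a node depends only on the multiset
formed by its own state and the values received. The basic example is the
trimmed mean of that multiset, called Algorithm 2. We identify the symmetric
algorithms that have the row property (Claim \ref{c_matrix}) and the graphs on
which they are correct (Theorem \ref{t_condition}). Our main results are as
follows.

\begin{itemize}
\item {\em Convergence time.} For fixed $f\geq2$, there are $n$-node graphs on
which Algorithm 2 is correct but needs $2^{2^{\Omega(n)}}$ iterations to halve
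the range of the states, while Algorithm 1 needs $n^{O(1)}$. The lower bound is
tight up to the constant in the top exponent. It applies to every symmetric
algorithm that has the row property with an inverse polynomial bound on the
elements (Theorem \ref{t_slow}).

\item {\em Graph conditions.} For fixed $f\geq2$, deciding whether Algorithm 2
is correct on a given graph is PSPACE-complete, even for graphs that satisfy
the condition of \cite{VTL}. Unless NP $=$ PSPACE, correctness therefore has no
characterization by forbidden partitions or reduced graphs that can be
recognized in polynomial time (Theorem \ref{t_pspace}).

\item {\em A single fault.} For $f=1$, the same decision problem is in coNP,
and Algorithm 2 halves the range in $2^{n^{O(1)}}$ iterations on every graph on
which it is correct (Theorem \ref{t_one}).
\end{itemize}

The proof in \cite{Vaidya} yields a doubly exponential bound on the
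convergence time. For Algorithm 1 that bound is loose, since \cite{VTL} gives
$n^{O(n)}$ iterations per halving. Our lower bound shows that doubly
exponential time does occur once the diagonal is lost. We know of no earlier
lower bound of this order for an IABC algorithm.

Several earlier results concern systems without faults. Nowak \cite{Nowak}
gave sufficient conditions for consensus without a positive diagonal. Blondel
and Olshevsky \cite{BO}, building on Paz \cite{Paz}, characterized by
``avoiding sets'' the compact sets of stochastic matrices whose products always
reach consensus, and proved that recognizing such finite sets is NP-hard.
Theorem \ref{t_condition} adapts their condition, using the contraction
argument of \cite{VTL}. Chistikov et al.\ \cite{CLPT} proved that convergence
of binary majority dynamics to a fixed point is PSPACE-complete. Our
construction shares with theirs the use of a reference pair, complemented
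variables and an alarm. Our reduction passes through a form of Orlin's periodic
satisfiability problem \cite{Orlin}. Doubly exponential bounds caused by decay
over an exponentially long period are known for partially observable Markov
decision processes \cite{CCGK}. The additional difficulty here is that the
graph is fixed, the update rule is prescribed, and the algorithm must be
correct for {\em every} input and {\em every} placement of $f$ faults, however
those faults disturb the construction.

\section{Network and Failure Models}

\paragraph{Network Model:}
We use the model of \cite{Vaidya}. The nodes $\V=\{1,\dots,n\}$ communicate in
synchronous iterations over the reliable links of a simple directed graph
$G(\V,\E)$ without self-loops. The set of incoming neighbors of node $i$ is
$N_i^-$, and we write $\Nb_i=N_i^-\cup\{i\}$. Throughout, $f\geq1$ and
$|N_i^-|\geq2f+1$ for all $i$. No IABC algorithm is correct without this degree
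bound \cite[Corollary 3]{VTL}.

\paragraph{Failure Model:}
An unknown set $\F$ of at most $f$ nodes is faulty. The faulty nodes know the
whole execution and may send arbitrary values, including different values to
different neighbors. A missing message is replaced by a default value.

\section{Symmetric IABC Algorithms}

Node $i$ holds a real state $v_i[t]$ at time $t$, that is, after $t$
iterations. Its input is $v_i[0]$. In each iteration, a fault-free node sends
its state on its outgoing links. It then computes its new state as a function
$Z_i$ of its current state and the values just received. The function $Z_i$ may
depend on $G$, $f$ and $i$, but not on time.

Let $U[t]$ and $\mu[t]$ be the largest and smallest fault-free states at time
$t$, and let $D[t]=U[t]-\mu[t]$. An algorithm is {\em correct} on $G$ if every
execution satisfies two conditions.
\begin{itemize}
\item {\em Validity:} $U[t]$ never increases and $\mu[t]$ never decreases.
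\item {\em Convergence:} $D[t]\to0$ as $t\to\infty$.
\end{itemize}
For $0<\epsilon\leq1/2$, the {\em convergence time} $T(\epsilon)$ is the least
$t$ such that $D[t]\leq\epsilon D[0]$ in every execution. We compare the
following two update rules.

\vspace{8pt}\hrule\vspace{4pt}
\noindent{\bf Algorithm 1} \cite{VTL,Vaidya}. Discard the $f$ smallest and the
$f$ largest received values. Add the node's own state to the remaining values,
and take the mean.
\vspace{4pt}\hrule\vspace{4pt}
\noindent{\bf Algorithm 2}. Add the node's own state to the received values.
Discard the $f$ smallest and the $f$ largest of these, and take the mean.
\vspace{4pt}\hrule\vspace{8pt}

\begin{definition}
The {\em view} of node $i$ in an iteration is the multiset of $|\Nb_i|$ values
consisting of its state and the values it receives. An algorithm is
{\em symmetric} if each $Z_i$ depends only on the view. Let $a$ and $b$ denote
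the $(f+1)$-th smallest and the $(f+1)$-th largest values in a view. A
symmetric algorithm has {\em margin} $\gamma\in[0,1/2]$ if, for all nodes and
all views,
\begin{equation}\label{e_margin}
(1-\gamma)\,a+\gamma\, b~\leq~Z_i~\leq~\gamma\, a+(1-\gamma)\,b .
\end{equation}
\end{definition}

Algorithm 2 has margin $1/n$. The midpoint rule $Z_i=(a+b)/2$ has margin $1/2$.

\section{Matrix Representation of Symmetric Algorithms}

Let $\bfv[t]$ be the vector of fault-free states. Claim 2 of \cite{Vaidya} shows
that every execution of Algorithm 1 can be written as
$\bfv[t]=\bfM[t]\,\bfv[t-1]$, where, for constants $\alpha,\beta>0$:
\begin{enumerate}
\item $\bfM[t]$ is row stochastic;
\item $\bfM_{ii}[t]\geq\alpha$;
\item $\bfM_{ij}[t]=0$ unless $j\in\Nb_i$;
\item $\bfM_{ij}[t]\geq\beta$ for all but at most $f$ of the nodes
$j\in\Nb_i-\F$.
\end{enumerate}
For a symmetric algorithm, a positive margin is equivalent to such a
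representation with condition 2 omitted.

\begin{claim}\label{c_matrix}
Consider a symmetric algorithm.
\begin{enumerate}
\item[(a)] It satisfies validity if and only if it has margin $0$.
\item[(b)] If it has margin $\gamma>0$, then every execution has a
representation satisfying conditions 1, 3 and 4 with $\beta=\gamma/(2n)$.
\item[(c)] If every execution has a representation satisfying conditions 1, 3
and 4 with a given $\beta>0$, then it has margin $\beta$.
\end{enumerate}
\end{claim}
\begin{proof}
Suppose that the margin is $\gamma\geq0$. Let $y_1\leq\dots\leq y_h$ be the
states of the nodes in $\Nb_i-\F$. At most $f$ values in the view come from
faulty nodes, so $y_1\leq a\leq y_{f+1}$ and $y_{h-f}\leq b\leq y_h$. By
(\ref{e_margin}),
\[
(1-\gamma)y_1+\frac{\gamma}{h-f}\sum_{j=1}^{h-f}y_j
~\leq~Z_i~\leq~
(1-\gamma)y_h+\frac{\gamma}{h-f}\sum_{j=f+1}^{h}y_j .
\]
This gives validity. As in \cite{Vaidya}, write $Z_i$ as a convex combination
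of the two bounds. One bound has coefficient at least $1/2$, so $h-f$ states
receive weight at least $\gamma/(2n)$. This proves (b).

Conversely, any view can occur at node $i$ in the first iteration as follows.
Faulty neighbors send the $f$ smallest values. The other values are the inputs
of the remaining nodes of $\Nb_i$, and all nodes outside $\Nb_i$ have input
$a$. Then $\mu[0]=a$, so validity implies $Z_i\geq a$. Moreover, $f+1$ nodes of
$\Nb_i-\F$ have state at least $b$. Under the hypothesis of (c), one of them has
weight at least $\beta$, so $Z_i\geq a+\beta(b-a)$. Letting the faulty nodes
send the $f$ largest values gives the upper bounds in (a) and (c).
\end{proof}

\section{Correctness of Symmetric Algorithms}

\begin{definition}
A {\em standoff} of length $\ell$, possibly infinite, consists of a set $\F$
with $|\F|\leq f$ and, for each time $0\leq t\leq\ell$, two disjoint non-empty
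sets $L_0[t],L_1[t]\subseteq\V-\F$, such that
\begin{equation}\label{e_standoff}
|\Nb_i-\F-L_c[t]|\leq f
\qquad\text{for all } t<\ell,~c\in\{0,1\},~i\in L_c[t+1].
\end{equation}
It is {\em shrinking} if $L_c[t+1]\subseteq L_c[t]$ always holds. It is
{\em constant} if it is infinite and the sets do not depend on $t$.
\end{definition}

In these terms, the main result of \cite{VTL} is that a correct IABC algorithm
exists if and only if $G$ has no constant standoff, and that Algorithm 1 is
then correct.

\begin{lemma}\label{l_standoff}
\begin{enumerate}
\item[(a)] If $G$ has an infinite standoff, then no symmetric algorithm is
correct on $G$.
\item[(b)] If $G$ has no standoff of length $\ell<\infty$, then every symmetric
algorithm with margin $\gamma>0$ is correct, and
$T(\epsilon)\leq\ell\,\lceil2\gamma^{-\ell}\ln(1/\epsilon)\rceil$.
\item[(c)] If $G$ has no shrinking standoff of length $\ell<\infty$, then
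Algorithm 1 is correct, and
$T(\epsilon)\leq\ell\,\lceil2n^{\ell}\ln(1/\epsilon)\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A correct symmetric algorithm has margin 0. Give input $c$ to the nodes of
$L_c[0]$, and input $1/2$ to the others. In iteration $t+1$, let the faulty
nodes send $c$ to the nodes of $L_c[t+1]$. By induction and (\ref{e_standoff}),
at most $f$ values in the view of such a node differ from $c$. So $a=b=c$, and
its new state is $c$. Thus $D[t]=1$ for all $t$.

(b) It suffices to show that any $\ell$ consecutive iterations multiply $D$ by
at most $1-\gamma^\ell/2$. Number them from time 0, and rescale the values so
that $\mu[0]=0$ and $U[0]=1$. Define the disjoint sets
\[
L_0[t]=\{i\notin\F: v_i[t]<\gamma^t/2\},\qquad
L_1[t]=\{i\notin\F: v_i[t]>1-\gamma^t/2\}.
\]
If $f+1$ nodes of $\Nb_i-\F$ lie outside $L_0[t]$, then the view of $i$ has
$b\geq\gamma^t/2$ and $a\geq0$. By (\ref{e_margin}), $i\notin L_0[t+1]$. The
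same argument applies to $L_1$, so (\ref{e_standoff}) holds. Hence one of the
sets is empty at some time $t\leq\ell$, and
$D[\ell]\leq D[t]\leq1-\gamma^\ell/2$.

(c) Use the same sets with $\gamma=1/n$. Algorithm 1 averages at most $n$
values, all of them between the extreme fault-free states. One of them is the
node's own state, so the sets shrink. If $i\in L_0[t]$ has $f+1$ fault-free
incoming neighbors outside $L_0[t]$, then the largest received value that $i$
retains is at least $\gamma^t/2$. So $i\notin L_0[t+1]$, and likewise for
$L_1$. The proof ends as in (b).
\end{proof}

\begin{theorem}\label{t_condition}
A correct symmetric algorithm exists on $G$ if and only if $G$ has no infinite
standoff, or equivalently no standoff of length $3^n$. In that case, every
symmetric algorithm with margin $\gamma>0$ is correct, and
$T(\epsilon)\leq3^n\lceil2\gamma^{-3^n}\ln(1/\epsilon)\rceil$.
\end{theorem}
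\begin{proof}
There are at most $3^n$ pairs of disjoint subsets of $\V$. A standoff of length
$3^n$ therefore repeats a pair, and the part between the repetitions can be
continued periodically. Now apply Lemma \ref{l_standoff}.
\end{proof}

\section{Lower Bounds for $f\geq2$}

Let $f\geq2$ throughout this section. We build a graph in which two groups of
nodes stay apart only as long as a stream of bits obeys a given formula. Two
faulty nodes can supply any such stream. If the formula describes a counter,
then a distinguished bit is raised once in exponentially many iterations. Each
time, the two groups are pulled together, but only by the content of a
register that has been decaying since the previous time.

\subsection{Transition Formulas}\label{ss_formula}

A {\em transition formula} $\varphi(x,x')$ is a conjunction of clauses in
Boolean variables $x_1,\dots,x_k$, $x_1',\dots,x_k'$. Each clause has a
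{\em type} $c\in\{0,1\}$ and lists three variables, with repetition allowed. It
states that the three are not all equal to $c$. The size $|\varphi|$ is $k$ plus
the number of clauses. A {\em run} is an infinite sequence
$\xi_0,\xi_1,\ldots\in\{0,1\}^k$ such that $\varphi(\xi_s,\xi_{s+1})$ holds for
all $s$. An index $s$ is a {\em pulse} of the run if the first coordinate
$\xi_s(1)$ equals 1.

Suppose that a Boolean circuit with gates of fan-in at most two computes a map
$g:\{0,1\}^m\to\{0,1\}^m$ and one more output bit $\pi$. We obtain a transition
formula of linear size in the standard way. Take a variable for each input and
each gate, with $x_1$ standing for $\pi$. Require that the gate variables of
$x$ are computed correctly, and that the input variables of $x'$ equal the
outputs of $g$ in $x$. These requirements are disjunctions of at most three
literals. To remove negations, give each variable $y$ a partner $\bar y$, and
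forbid $y=\bar y=0$ and $y=\bar y=1$ in both $x$ and $x'$.

The runs of this formula correspond exactly to the orbits of $g$, and the
pulses are the positions where $\pi=1$. If $g$ has no fixed point, then
$\varphi(\xi,\xi)$ is false for every $\xi$.

\subsection{Construction of the Graph $G_\varphi$}

A {\em block} is a set of $(f+1)(2f+1)$ nodes, divided into $f+1$ numbered
{\em lanes} of $2f+1$ nodes each. Blocks are joined in two ways.
\begin{itemize}
\item A {\em full connection} from $B$ to $B'$ consists of all edges from $B$
to $B'$. If $B=B'$, self-loops are omitted.
\item A {\em partial connection of weight $w$} from $B$ to $B'\neq B$ gives each
node of $B'$ an incoming edge from each of the first $w$ nodes in the same lane
of $B$.
\end{itemize}
The graph $G_\varphi$ has the blocks listed below, where $c\in\{0,1\}$ and
$1\leq j\leq k$.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
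\begin{tabular}{|p{3.9cm}|p{4.5cm}|p{6.3cm}|}
\hline
Block & Full connections from & Partial connections from (weight)\\ \hline
reference $P_c$ & $P_c$, all checkers of type $1-c$ & $K_0$ $(f)$, $K_1$ $(f)$\\
clock $K_c$ & $K_{1-c}$ & $P_0$ $(f-1)$, $P_1$ $(f-1)$\\
$Y_j$ & none & $P_0$ $(f-1)$, $P_1$ $(f-1)$, $K_0$ $(1)$\\
$X_j^0$ & none & $P_0$ $(f-1)$, $P_1$ $(f-1)$, $Y_j$ $(1)$\\
$X_j^h$, $h=1,2,3$ & $X_j^{h-1}$ & none\\
register $Q$ & $Q$, $P_0$, $X_1^3$ & none\\
checker of type $c$ with inputs $B_1,B_2,B_3$ & $P_{1-c}$ &
$P_c$ $(f-2)$, $B_1$ $(1)$, $B_2$ $(1)$, $B_3$ $(1)$\\ \hline
\end{tabular}
\end{center}

When an input of a checker is repeated, its weights are added. There is one
checker for each clause, with the type of that clause. Its inputs are the
variables of the clause, where $x_j$ is read from $X_j^3$ and $x_j'$ is read
from $X_j^1$. There is one further checker, the {\em alarm}, with type 1 and
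inputs $X_1^1,X_1^1,Q$.

Two more nodes, $u_1$ and $u_2$, have incoming edges from all of $P_0$ and
outgoing edges to all nodes of the blocks $Y_j$ and $X_j^0$. Every node now has
at least $2f+1$ incoming neighbors, and there are $O(f^2|\varphi|)$ nodes. We
may also add any number of {\em padding nodes}, with incoming edges from all of
$P_0$ and no outgoing edges.

The graph has the two properties below, which are proved in the next two
subsections.

\begin{claim}\label{c_sound}
\begin{enumerate}
\item[(a)] If every run of $\varphi$ has a pulse, then $G_\varphi$ has no
infinite standoff.
\item[(b)] If $\varphi(\xi,\xi)$ is false for all $\xi$, then $G_\varphi$ has no
shrinking standoff of length $14$.
\end{enumerate}
\end{claim}

\begin{claim}\label{c_slow}
Fix a run of $\varphi$ and a symmetric algorithm on $G_\varphi$ with margin
$\gamma\geq0$. There is an execution with $\F=\{u_1,u_2\}$ and $D[0]=1$ such
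that, for all $t\geq1$:
\begin{enumerate}
\item[(a)] if no index smaller than $t$ is a pulse, then $D[t]=1$;
\item[(b)] if any two pulses are at least $p\geq4$ apart, then
$D[t]\geq\bigl(1-(1-\gamma)^p\bigr)^t$.
\end{enumerate}
\end{claim}

\subsection{Correctness of Claim \ref{c_sound}}

Consider a standoff, with an arbitrary fault set $\F$. Define {\em side $c$} at
time $t$ as the set $W_c[t]=\V-\F-L_{1-c}[t]$. The two sides cover $\V-\F$, and
they may overlap. Neither side equals $\V-\F$ at any time of the standoff. By
(\ref{e_standoff}), a fault-free node $i$ belongs to $W_c[t+1]$ whenever $f+1$
nodes of $\Nb_i$ belong to $W_c[t]$.

There are $f+1$ lanes, so we can fix a {\em clean} lane number that contains no
faulty node in any block. At a given time, a side
\begin{itemize}
\item {\em holds} a block if it contains $f+1$ nodes of the block's clean lane;
\item {\em owns} the block if it contains the block's whole clean lane;
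\item {\em fills} the block if it contains all fault-free nodes of the block.
\end{itemize}
Filling implies owning, and owning implies holding. The following facts are
immediate.
\begin{enumerate}
\item[(F1)] At every time, every block is held by at least one side.
\item[(F2)] If $B$ has a full connection to $B'$, then a side that holds $B$ at
time $t$ fills $B'$ at time $t+1$. In particular, a side that holds $P_0$, $P_1$
or $Q$ fills that block at all later times.
\item[(F3)] Suppose that at time $t$ a side owns blocks whose partial
connections to $B'$ have total weight at least $f+1$. Then it owns $B'$ at time
$t+1$. If it also owns $B'$ at time $t$, total weight $f$ suffices, because
$i\in\Nb_i$.
\end{enumerate}

\paragraph{Step 1:} {\em If one side fills both $P_0$ and $P_1$ at time $t$, then
the standoff has length less than $t+9$.}

Suppose that the length is at least $t+9$, and let $c$ be that side. By (F2) it
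fills both reference blocks from time $t$ on. There are two cases.
\begin{itemize}
\item Side $c$ holds some clock block $K_d$ at time $t$. Then it fills $K_{1-d}$
at time $t+1$. Since $2(f-1)\geq f$, (F3) shows that it owns $K_{1-d}$ from then
on. By (F2), it fills both clock blocks from time $t+3$ on.
\item Otherwise, side $1-c$ holds both clock blocks at time $t$. By (F2), it
fills both from time $t+1$ on. Since $2f\geq f+1$, it owns both reference
blocks at time $t+2$, and fills them from time $t+3$ on.
\end{itemize}
In either case, one side fills $P_0,P_1,K_0,K_1$ from time $t+3$ on. From time
$t+4$ on, it fills $Q$ and all checkers, and it contains the fault-free nodes
among $u_1,u_2$ and the padding nodes. Every node has at least $f+1$ fault-free
incoming neighbors. Hence the side fills each $Y_j$ from time $t+5$ on, and each
$X_j^h$ from time $t+6+h$ on. At time $t+9$ it equals $\V-\F$, a contradiction.

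\medskip
From now on, let the standoff have length at least 14. By Step 1 and (F2), no
side holds both reference blocks at time 0. After exchanging $L_0$ and $L_1$ if
necessary, side $c$ therefore fills $P_c$ at all times $t\geq1$, for $c=0,1$.

\paragraph{Step 2:} {\em If side $c$ fills all inputs of a checker of type $c$
at time $t\geq1$, then the standoff has length less than $t+11$.}

These inputs and $P_c$ have total weight $3+(f-2)=f+1$. So side $c$ owns the
checker at time $t+1$, and fills $P_{1-c}$ at time $t+2$. Step 1 applies.

\paragraph{Step 3:} {\em Reading a run from the standoff.}

For each $t$ and $j$, choose a side $\eta_t(j)$ that holds $X_j^0$ at time $t$.
By (F2), at time $t+3$ side $\eta_t(j)$ fills $X_j^3$, and side $\eta_{t+2}(j)$
fills $X_j^1$. If $\varphi(\eta_t,\eta_{t+2})$ is false, Step 2 applies to the
checker of a violated clause, and the length is less than $t+14$.

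In a shrinking standoff the sides only grow, so we may choose $\eta_2=\eta_0$.
This proves (b).

In an infinite standoff, $\xi_s=\eta_{2s}$ is a run. Every tail of a run is a
run. So, under the hypothesis of (a), this run has pulses $s$ and $s'\geq s+2$.
Side 1 fills $X_1^3$ at time $2s+3$, and hence fills $Q$ at all later times. It
also fills $X_1^1$ at time $2s'+1\geq2s+5$. Step 2, applied to the alarm, shows
that the standoff is finite. This proves (a). \hfill$\Box$

\subsection{Correctness of Claim \ref{c_slow}}

Let $\xi_0,\xi_1,\ldots$ be the run. We assign a {\em target bit} at time $t$ to
each block other than $Q$:
\[
\begin{array}{ll}
P_c: & c,\\
K_c: & (t+c)\bmod2,\\
\text{checker of type }c: & 1-c,\\
X_j^h\quad(0\leq h\leq3): & \xi_{\lfloor(t+4-h)/2\rfloor}(j),\\
Y_j: & \max\{\xi_{s+2}(j),\xi_{s+3}(j)\}\text{ if }t=2s,
\quad \xi_{s+3}(j)\text{ if }t=2s+1.
\end{array}
\]
The target of $Y_j$ can rise only from an odd time to the next, and can fall
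only from an even time to the next. So its target at time $t+1$ equals the
time-$t$ target of $Y_j$ or of $K_0$. Similarly, the target of $X_j^0$ at time
$t+1$ equals the time-$t$ target of $X_j^0$ if $t$ is even, and that of $Y_j$ if
$t$ is odd. With $s(t)=\lceil t/2\rceil$, the blocks $X_j^3$ and $X_j^1$ have
targets $\xi_{s(t)}(j)$ and $\xi_{s(t)+1}(j)$ at time $t$.

The execution is as follows. The nodes of $Q$ and the padding nodes have input
0. Every other fault-free node has its time-0 target as input. In iteration
$t+1$, the nodes $u_1$ and $u_2$ send to each outgoing neighbor its target for
time $t+1$. All values remain in $[0,1]$.

Put $q_0=0$. Put $q_{t+1}=1$ if $s(t)$ is a pulse, and $q_{t+1}=(1-\gamma)q_t$
otherwise. Let $\theta\in[0,1]$ be a parameter, and put $d_0=1$ and
$d_{t+1}=(1-\theta)d_t$. At time $t$, say that a value {\em shows 1} if it equals
1, and {\em shows 0} if it is at most $1-d_t$. Consider the following invariant.
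\begin{quote}
At time $t$, every node with a target shows it, and every node of $Q$ has state
at most $1-d_t(1-q_t)$.
\end{quote}
The invariant holds at time 0. We show that it passes from $t$ to $t+1$,
provided that
\begin{equation}\label{e_leak}
q_t\leq\theta\quad\text{if $s(t)+1$ is a pulse.}
\end{equation}

If all but at most $f$ values in a view show $c$, then the new state shows $c$,
since it lies in $[a,b]$. For most blocks it is therefore enough to count the
{\em exceptions}, meaning the values in the view that may fail to show the next
target.
\begin{itemize}
\item {\bf Case 1: $P_c$.} The exceptions are the $f$ values from one clock
block.
\item {\bf Case 2: $K_c$.} The exceptions are the node's own state and the
$f-1$ values from one reference block.
\item {\bf Case 3: $Y_j$ and $X_j^0$.} The exceptions are the $f-1$ values from
one reference block, and at most one of two further values: the node's own
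state, and the value from $K_0$ or $Y_j$, respectively.
\item {\bf Case 4: $X_j^h$ with $h\geq1$.} The only exception is the node's own
state.
\item {\bf Case 5: the checker of a clause of type $c$.} The exceptions are the
$f-2$ values from $P_c$ and at most two of the three input values, because
$\varphi(\xi_{s(t)},\xi_{s(t)+1})$ holds.
\item {\bf Case 6: the alarm.} If $s(t)+1$ is not a pulse, the exceptions are
the $f-2$ values from $P_1$ and the value from $Q$. If it is a pulse, set aside
the $f$ values from $P_1$ and $X_1^1$. By (\ref{e_leak}), every other value is
at most $1-d_t(1-\theta)=1-d_{t+1}$. The same bound then holds for $b$, and for
the new state.
\item {\bf Case 7: $Q$.} If $s(t)$ is a pulse, the required bound is 1.
Otherwise all values in the view are at most $1-d_t(1-q_t)$, and the values from
$P_0$ give $a\leq1-d_t$. By (\ref{e_margin}), the new state is at most
\[
1-d_t+(1-\gamma)d_tq_t~=~1-d_t(1-q_{t+1})~\leq~1-d_{t+1}(1-q_{t+1}).
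\]
\end{itemize}
This completes the induction step. Whenever the invariant holds, the blocks
$P_0$ and $P_1$ give $D[t]\geq d_t$.

For (a), take $\theta=0$. If no index smaller than $t$ is a pulse, then
$q_0=\dots=q_t=0$, so (\ref{e_leak}) holds up to time $t$.

For (b), take $\theta=(1-\gamma)^p$. Suppose that $s(t)+1$ is a pulse and
$q_t>0$. Let $t'<t$ be the last time such that $s(t')$ is a pulse. Then
$s(t')\leq s(t)+1-p$. Since $t'\leq2s(t')$ and $t\geq2s(t)-1$, we get
$t-t'-1\geq2p-4\geq p$. Hence $q_t=(1-\gamma)^{t-t'-1}\leq\theta$, and
(\ref{e_leak}) holds at all times. \hfill$\Box$

\subsection{Convergence Time and Complexity}

\begin{theorem}\label{t_slow}
There is an absolute constant $C$ with the following property. Let $f\geq2$,
$n\geq2Cf^2$ and $p=2^{\lfloor n/(Cf^2)\rfloor}$. There is an $n$-node graph on
which, for all $0<\epsilon\leq1/2$:
\begin{enumerate}
\item[(a)] every symmetric algorithm with margin $\gamma>0$ is correct, but has
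\[T(\epsilon)\geq(e^{\gamma p}-1)\ln(1/\epsilon);\]
\item[(b)] every correct symmetric algorithm has $T(\epsilon)\geq p$;
\item[(c)] Algorithm 1 is correct and has $T(\epsilon)=O(n^{14}\ln(1/\epsilon))$.
\end{enumerate}
The lower bounds need only two faulty nodes. In particular, for fixed $f\geq2$,
the largest convergence time of Algorithm 2, over the $n$-node graphs on which
it is correct, is $2^{2^{\Theta(n)}}\ln(1/\epsilon)$.
\end{theorem}
\begin{proof}
Let $m=\log_2p\geq2$. Apply Section \ref{ss_formula} to the counter
$g(r)=r+1\bmod2^m$, with $\pi=1$ exactly when $r=0$. The circuit has size
$O(m)$. For a suitable $C$, the graph $G_\varphi$ has at most $Cf^2m\leq n$
nodes, and we pad it to $n$ nodes.

Every run has a pulse, so Claim \ref{c_sound}(a) and Theorem \ref{t_condition}
give correctness in (a). The map $g$ has no fixed point, so Claim
\ref{c_sound}(b) and Lemma \ref{l_standoff}(c) give (c).

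The run that starts at $r=1$ has pulses $p-1,2p-1,\ldots$. A correct symmetric
algorithm has margin 0, so Claim \ref{c_slow}(a) gives $D[p-1]=D[0]$. This
proves (b). For margin $\gamma>0$, Claim \ref{c_slow}(b) gives
$D[t]\geq(1-\theta)^t$ with $\theta=(1-\gamma)^p\leq e^{-\gamma p}$. Since
$-\ln(1-\theta)\leq\theta/(1-\theta)$, it follows that
$T(\epsilon)\geq(\theta^{-1}-1)\ln(1/\epsilon)$. This proves (a).

The last statement follows from (a) and Theorem \ref{t_condition} with
$\gamma=1/n$.
\end{proof}

By Claim \ref{c_matrix}(c), part (a) applies with $\gamma=\beta$ to every
symmetric algorithm that satisfies conditions 1, 3 and 4. For fixed $f\geq2$ and
$\beta\geq n^{-O(1)}$, the bound is doubly exponential in $n$, however the
update rule and its matrices are designed.

\begin{theorem}\label{t_pspace}
For every fixed $f\geq2$, it is PSPACE-complete to decide whether Algorithm 2 is
correct on a given graph, or equivalently whether the graph admits a correct
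symmetric algorithm. Hardness holds even for graphs on which Algorithm 1 is
correct.
\end{theorem}
\begin{proof}
A standoff of length $3^n$ can be guessed one time step after another in
polynomial space. Theorem \ref{t_condition} and Savitch's theorem
(NPSPACE $=$ PSPACE) give membership.

For hardness, fix a deterministic machine that decides a language in polynomial
space, and an input $w$. Encode the configurations by strings $z\in\{0,1\}^m$,
with $m$ polynomial in $|w|$, so that the machine halts within $2^m-1$ steps
from its initial configuration $z_w$. Let $\mathrm{next}(z)$ be the successor of
$z$, where halting configurations and invalid strings are their own successors.
For $0\leq r<2^m$, define
\[
g(z,r)=\begin{cases}(\mathrm{next}(z),\,r+1)&\text{if }r<2^m-1,\\
(z_w,\,0)&\text{if }r=2^m-1.\end{cases}
\]
Let $\pi=1$ exactly when $r=2^m-1$ and $z$ is accepting. The corresponding graph
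$G_\varphi$ can be built in polynomial time.

Every orbit of $g$ passes through $(z_w,0)$. If $w$ is accepted, every run
therefore has a pulse, and Algorithm 2 is correct by Claim \ref{c_sound}(a) and
Theorem \ref{t_condition}. If $w$ is rejected, the run that starts at $(z_w,0)$
has no pulse, and Algorithm 2 is incorrect by Claim \ref{c_slow}(a). In both
cases $g$ has no fixed point, so Algorithm 1 is correct by Claim
\ref{c_sound}(b) and Lemma \ref{l_standoff}(c).
\end{proof}

\section{The Case $f=1$}

The construction above needs $f\geq2$. We now show that no construction can give
a doubly exponential bound for Algorithm 2 when $f=1$. The reason is that a node
that enters $L_c$ uses its own state as the single exception allowed by
(\ref{e_standoff}). This forces a long standoff to behave like a wave, and a
long enough wave can be made periodic.

We begin with a lemma on numerical sequences $y_1,\dots,y_q$. A
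{\em constraint} is a finite disjunction of inequalities
\[
y_u(k)\leq y_v(k+m)+d,
\]
all with the same $u$, where $m$ and $d$ are integers with $|m|\leq M$ and
$|d|\leq1$. These are periodic versions of max-atom constraints \cite{BNR}. The
last step of the proof, which rounds a linear solution, is standard in periodic
scheduling.

\begin{lemma}\label{l_periodic}
Let $B,M\geq1$ and $K\geq100B^3q^8M^6$ be integers. Suppose that real sequences
$y_1,\dots,y_q$, defined on the integers in $[-K-M,K+M]$, satisfy a finite set
of constraints at every $k\in[-K,K]$. Suppose also that
$|y_u(k)-y_v(k')|\leq B$ for all $u,v$ whenever $|k-k'|\leq1$. Then some integer
sequences satisfy the same constraints at every $k\in\mathbb{Z}$.
\end{lemma}
\begin{proof}
Put $R=7Bq^4M^2$ and $h=RM$, so that $K\geq Bh^2+h$. Let $k^*$ maximize
$y_1(k)-k^2/h^2$ over $[-K,K]$. Comparison with $k=0$ gives
$(k^*)^2/h^2\leq B|k^*|$, so $|k^*|\leq Bh^2$. Define
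\[
\lambda=2k^*/h^2,\qquad z_u(k)=y_u(k)-y_1(k^*)-\lambda(k-k^*).
\]
For $|k-k^*|\leq h$, the choice of $k^*$ gives
$z_1(k)\leq(k-k^*)^2/h^2\leq1$. Hence $z_u(k)\leq B+1$ in this range. Also
$z_u(k^*)\geq-B$.

For $0\leq r\leq R$, let $c_u(r)$ be the maximum of $z_u(k)$ over
$|k-k^*|\leq rM$. Each $c_u(r)$ is non-decreasing in $r$ and lies in
$[-B,B+1]$. So, for some $r<R$,
\[
\sum_u\bigl(c_u(r+1)-c_u(r)\bigr)~\leq~\rho,\qquad\text{where }\rho=3qB/R.
\]
Note that $2q\rho<1/(qM)^2$. For each constraint with left side $y_u$, take an
index $k$ that attains $c_u(r)$, and select an inequality of the constraint that
holds at $k$. It gives
\begin{equation}\label{e_approx}
c_u(r)~\leq~z_v(k+m)+\lambda m+d~\leq~c_v(r)+\lambda m+d+\rho .
\end{equation}

Regard each selected inequality as an arc from $u$ to $v$. For a simple directed
cycle, let $\bar m$ and $\bar d$ be the sums of $m$ and $d$ over its arcs.
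Summing (\ref{e_approx}) gives $\lambda\bar m+\bar d\geq-q\rho$. If $\bar m=0$,
then $\bar d\geq0$, because $\bar d$ is an integer. The fraction
$-\bar d/\bar m$ is at most $\lambda+q\rho$ if $\bar m>0$, and at least
$\lambda-q\rho$ if $\bar m<0$. These fractions have denominators of absolute
value at most $qM$, so two distinct ones differ by more than $2q\rho$.
Therefore no fraction with $\bar m>0$ exceeds a fraction with $\bar m<0$. It
follows that some real $\lambda'$ satisfies $\lambda'\bar m+\bar d\geq0$ for
every simple cycle.

With arc lengths $\lambda'm+d$ there is no negative cycle. Shortest paths then
give reals $c_u'$ with $c_u'\leq c_v'+\lambda'm+d$ on every arc. The sequences
$\lfloor c_u'+\lambda'k\rfloor$ satisfy all the selected inequalities at every
$k\in\mathbb{Z}$.
\end{proof}

\begin{lemma}\label{l_one}
There is an absolute constant $C'$ such that, for $f=1$, every $n$-node graph
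with a standoff of length at least $C'n^{32}$ has an infinite standoff.
\end{lemma}
\begin{proof}
Assume that $G$ has no constant standoff, since otherwise we are done. Take a
standoff of finite length $\ell\geq C'n^{32}$, and let $H=G-\F$. All neighbors
below are taken in $H$. Two strongly connected components of $H$ without
incoming edges would form a constant standoff. So there is exactly one such
component $S$, and every node of $S$ has a path to every node of $H$.

A node has {\em color} $c$ at time $t$ if it lies in $L_c[t]$. It may have no
color. It {\em switches} at time $t$ if it has a color at time $t$ and its most
recent earlier color was the opposite one. By (\ref{e_standoff}) with $f=1$:
\begin{quote}
$(*)$ If node $i$ switches to color $c$ at time $t$, then all its incoming
neighbors have color $c$ at time $t-1$.
\end{quote}

\paragraph{Step 1:} {\em The nodes of $S$ switch regularly.}

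Let $\sigma_i(I)$ be the number of switches of $i$ in a time interval $I$. If
$t<t'$ are consecutive switches of $i$, then by $(*)$ every incoming neighbor
$j$ switches in $[t,t'-1]$. Hence $\sigma_j(I)\geq\sigma_i(I)-1$. Following a
path gives
\begin{equation}\label{e_switch}
\sigma_j(I)\geq\sigma_i(I)-(n-1)\qquad\text{for all }j\in S\text{ and }i\notin\F.
\end{equation}

Next, every interval $[t-n,t]\subseteq[0,\ell]$ contains a switch. Indeed, for
each color $c$, the $n+1$ non-empty sets $L_c[t-r]\cup\dots\cup L_c[t]$, for
$0\leq r\leq n$, are nested. So two consecutive ones are equal to some set
$A_c$. By (\ref{e_standoff}), each node of $A_c$ has at most one incoming
neighbor outside $A_c$. There is no constant standoff, so $A_0$ and $A_1$ share
a node. That node has both colors during the interval, and so it switches.

Put $\Delta=n^2(n+1)$. In any $\Delta$ consecutive times, some node switches at
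least $n$ times. By (\ref{e_switch}), every node of $S$ switches at least once.

\paragraph{Step 2:} {\em Phases.}

Number the switches of each $i\in S$ consecutively, starting from 1 or 2, so
that switch $k$ is to color $k\bmod2$. Let $s_i(k)$ be the time of switch $k$.
Let $e_i(k)$ be the last time before $s_i(k+1)$ at which $i$ has a color. We call
$[s_i(k),e_i(k)]$ {\em phase} $k$ of node $i$. During this phase, $i$ has color
$k\bmod2$ or no color.

Consider the indices $2n\leq k\leq\lfloor\ell/\Delta\rfloor-2n$. Since $n\geq4$,
Step 1 shows that all phases used below exist. By (\ref{e_switch}), the numbers
of the latest switches of two nodes of $S$ differ by at most $n$. Consecutive
switches of a node of $S$ are at most $\Delta$ apart. Hence
$|s_i(k)-s_j(k)|\leq(n+1)\Delta$ for $i,j\in S$. It follows that any two
endpoints of phases with equal or adjacent numbers differ by at most
$B=(n+3)\Delta$.

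Let $j$ be an incoming neighbor of $i\in S$; then $j\in S$. By $(*)$, the time
$s_i(k)-1$ lies in some phase $k+m_{ji}(k)$ of $j$, where $m_{ji}(k)$ is even.
Also $|m_{ji}(k)|\leq M$, where $M=n+1$. Node $j$ has opposite colors at times
$s_i(k)-1$ and $s_i(k+1)-1$, so $m_{ji}(k+1)\geq m_{ji}(k)$. Over all edges,
these offsets therefore change $O(n^3)$ times. So there is an interval $J$ of
$\Omega(\ell/n^6)$ indices on which every $m_{ji}(k)$ equals a constant
$m_{ji}$.

\paragraph{Step 3:} {\em Constraints on the phases.}

For $i\in S$ and $k,k+1\in J$, the following hold, where $j$ ranges over the
incoming neighbors of $i$:
\begin{align}
&s_i(k)\leq e_i(k)\leq s_i(k+1)-1, \label{e_p1}\\
&s_j(k+m_{ji})\leq s_i(k)-1\leq e_j(k+m_{ji})
&&\text{for every }j, \label{e_p2}\\
&e_i(k)-1\leq e_j(k+m_{ji})
&&\text{for all but at most one }j. \label{e_p3}
\end{align}
The first two restate the definitions. For the third, (\ref{e_standoff}) shows
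that all but at most one $j$ have color $k\bmod2$ at time $e_i(k)-1$. This time
lies between $s_i(k)-1$ and $s_i(k+1)-1$, which belong to phases $k+m_{ji}$ and
$k+m_{ji}+1$ of $j$. The color of $j$ places it in the first of these phases.

Each inequality in (\ref{e_p1}) and (\ref{e_p2}) is a constraint, after a shift
of $k$ if needed. Condition (\ref{e_p3}) is a set of constraints, one for each
pair of distinct incoming neighbors: the inequality must hold for at least one
member of the pair. All these constraints hold on $J$ with $M$ indices removed
from each end. We have $q\leq2n$ sequences, $B=O(n^4)$ and $M=O(n)$, so Lemma
\ref{l_periodic} requires $O(n^{26})$ indices. For large $C'$, the interval $J$
is long enough. We obtain new integer sequences $s_i,e_i$ that satisfy
(\ref{e_p1})--(\ref{e_p3}) for all $k\in\mathbb{Z}$.

\paragraph{Step 4:} {\em An infinite standoff.}

Using the new sequences, give each $i\in S$ color $k\bmod2$ throughout
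$[s_i(k),e_i(k)]$, for every $k$. Assign no other colors. By (\ref{e_p1}), no
node has two colors at once.

Suppose that $t+1\in[s_i(k),e_i(k)]$, and recall that each $m_{ji}$ is even. If
$t+1=s_i(k)$, then by (\ref{e_p2}) all incoming neighbors of $i$ have color
$k\bmod2$ at time $t$. Otherwise $i$ itself has that color at time $t$, and by
(\ref{e_p2}) and (\ref{e_p3}) so do all but at most one of its incoming
neighbors. Thus (\ref{e_standoff}) holds. In particular, a color present at time
$t+1$ is present at time $t$. By (\ref{e_p1}), both colors occur at arbitrarily
late times, so both are present at all times. The times $t\geq0$ form an
infinite standoff.
\end{proof}

\begin{theorem}\label{t_one}
Let $f=1$. Deciding whether a given graph admits a correct symmetric algorithm
is in coNP. On every $n$-node graph that admits one, every symmetric algorithm
with margin $\gamma>0$ has $T(\epsilon)\leq\gamma^{-O(n^{32})}\ln(1/\epsilon)$.
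For Algorithm 2, this is $2^{n^{O(1)}}\ln(1/\epsilon)$.
\end{theorem}
\begin{proof}
By Theorem \ref{t_condition} and Lemma \ref{l_one}, a graph admits no correct
symmetric algorithm if and only if it has a standoff of length
$\lceil C'n^{32}\rceil$. Such a standoff can be checked in polynomial time. If
there is none, Lemma \ref{l_standoff}(b) gives the time bound, since
$\gamma\leq1/2$.
\end{proof}

\section{Summary}

Symmetric algorithms with a positive margin have the matrix representation of
\cite{Vaidya}, apart from its non-zero diagonal. For fixed $f\geq2$, this
difference raises the worst-case convergence time of the trimmed mean from at
most $n^{O(n)}$ to $2^{2^{\Theta(n)}}$ iterations per halving, and it makes
correctness on a given graph PSPACE-complete. For $f=1$, the convergence time
stays within $2^{n^{O(1)}}$ iterations per halving on every graph where the
algorithm is correct, and correctness is in coNP. We have not determined the
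constant in the top exponent for $f\geq2$. For $f=1$ we have proved upper bounds
only, and have not tried to optimize the exponent 32.

\end{document}
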